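# Global phase-locking in inhibitory integrate-and-fire networks with weak or slowly decaying synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an all-to-all network of $N$ leaky integrate-and-fire neurons with double exponential inhibitory synapses, including self-inhibition, synchronizes from almost every initial state. The synapses are either weak, with arbitrary rise and decay times, or of arbitrary fixed strength with a sufficiently slow decay. How weak or slow they must be does not depend on $N$. Apart from a borderline case, the answer is decided by two neurons. If anti-synchrony of two neurons is unstable, a homogeneous network of any size synchronizes from almost every initial state. If it is stable, an open set of states converges to two clusters in every equally weighted network of even or large size. In the first case we also treat weakly heterogeneous drives. For an open dense set of initial voltage distributions, and an initial synaptic current near its stationary mean, almost every solution locks into a single volley ordered by drive. The tolerated heterogeneity depends on the initial distribution but not on $N$.

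## 1. Introduction

Networks of mutually inhibitory neurons are a standard model for the fast rhythms of the hippocampus and cortex [2,3]. For this mechanism to work, it is not enough that synchronous firing be stable. The network must find the synchronous state from wherever it starts, and it must do so when its cells are not identical. Here we give conditions under which this happens.

Analytical work on synapses with a finite time course has mostly concerned two neurons or small perturbations. Van Vreeswijk *et al.* [4] showed that slow inhibition synchronizes two neurons, while faster inhibition also stabilizes anti-synchrony (see also [5]). Gerstner *et al.* [6] gave a local criterion for large networks, and van Vreeswijk [7] found that such networks may synchronize or split into clusters. Chow [1] extended the local theory to heterogeneous neurons locked at arbitrary phases. He closed by calling for an analysis that combines local stability with a description of the initial conditions that reach a locked state.

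Global results are known for instantaneous pulses, beginning with the theorem of Mirollo and Strogatz for excitation [8]. An inhibitory example is given in [9]. They are also known for phase models whose coupling function is sinusoidal [10], monotone [11], or odd and suitably shaped [12]; see the survey [13]. The coupling function of a synapse with a nonzero rise time belongs to none of these classes. We know of no earlier global synchronization theorem for networks of arbitrary size with such synapses.

We consider integrate-and-fire neurons that share one inhibitory current. The synapse is either weak, or of any fixed strength and slowly decaying. Let $\epsilon(t)$ be the post-synaptic potential and $T$ the network period. We find that in both regimes the outcome is decided by the sign of
$$\sum_{l\ge0}\dot\epsilon\big((l+\tfrac12)T\big).$$
This is the quantity that governs anti-synchrony of two neurons in [1,4].

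- When it is positive, almost every initial state of a homogeneous network synchronizes, whatever the number of neurons and their outgoing synaptic weights (Theorem 1a).
- When it is negative, two clusters of nearly equal weight attract an open set (Theorem 1b).
- In the positive case, convergence to a single volley persists under weak heterogeneity, uniformly in $N$, for generic initial voltage distributions and a synaptic current that starts near its mean (Theorem 2).

We show that the dynamics expands a weighted volume until the neurons are close together. The use of an expanding density in place of a Lyapunov function is due to Rantzer [14], and was applied to phase oscillators in [15]. Our weight is a product over the gaps between successive spikes. It generalizes the product of sines of Watanabe and Strogatz [10]. Polyanskiy *et al.* [12] used a related sum over gaps, involving the third derivative of the coupling, to show that equilibria are unstable. The new steps here are to tune the weight so that the criterion becomes exact, and to control it in the spiking network itself with errors independent of $N$.

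Section 2 describes the model. In Sec. 3 we derive equations for the firing times and their perturbations. Section 4 contains the local analysis. We treat homogeneous neurons in Sec. 5 and heterogeneous neurons in Sec. 6, and discuss the results in Sec. 7.

## 2. Model

The network obeys
$$\dot v_i=I_i-v_i-s,\qquad \dot s=-\beta s+gz,\qquad \dot z=-\alpha z+\sum_{j=1}^N m_j\sum_{n\ge0}\delta(t-t_n^j).\tag{2.1}$$
Neuron $i$ fires at the times $t_0^i<t_1^i<\cdots$ at which $v_i$ reaches 1, and is then reset to 0. The states are the points with $v_i<1$ and $s,z\ge0$. "Almost every" refers to Lebesgue measure.

The weights $m_j>0$ are arbitrary with $\sum m_j=1$. We put $g=J\alpha\beta$, so that a spike of neuron $j$ delivers total inhibitory charge $Jm_j$. This is the nonsaturating model of [1], with self-inhibition as in [3,7]. The drives satisfy
$$|I_i-I|\le\Delta g,\qquad 0\le\Delta\le1 .$$

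We fix $I>1$ and $\alpha>0$ and consider two regimes, in each of which $g\to0$:

- **(W)** Weak synapses: $\beta>0$ is fixed and $J\to0$.
- **(S)** Slow decay: $J>0$ is fixed and $\beta\to0$.

Positive constants $c,C$, and those in $O(\cdot)$, never depend on $N$, the weights, the individual drives or $g$. We always assume that $g$ is smaller than such a constant. For $d\in\mathbb R^N$ we write
$$\bar d=\sum m_jd^j,\qquad \|d\|=\sum m_j|d^j|,\qquad |d|=\max|d^j|,\qquad \operatorname{osc}d=\max d^j-\min d^j .$$

The period $T$ and the mean current $s_*$ are determined uniquely by
$$I=s_*+\frac1{1-e^{-T}},\qquad s_*=\frac JT .$$
The synaptic kernel $\epsilon(t)$ is the convolution of $e^{-t}$, $e^{-\alpha t}$ and $e^{-\beta t}$, and vanishes for $t\le0$. Its periodic sum with the mean removed is
$$K(x)=\sum_{l\in\mathbb Z}\epsilon(x+lT)-\frac1{\alpha\beta T}.$$
Let $f[1,\alpha,\beta]$ denote the second divided difference of a function $f(\lambda)$. For $0\le x\le T$,
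$$K(x)=\Big(\frac{e^{-\lambda x}}{1-e^{-\lambda T}}-\frac1{\lambda T}\Big)[1,\alpha,\beta].\tag{2.2}$$
Thus $K$ is $C^1$, it is smooth away from $T\mathbb Z$, and (2.2) extends smoothly to $\beta=0$. We use three further properties, which also hold in the limit $g\to0$.

- **(K1)** $K'(0)<0$. This is because $\lambda/(1-e^{-\lambda T})$ is strictly convex.
- **(K2)** The function $\kappa=K-K(0)$ has exactly one zero $x_*$ in $(0,T)$, and $K'(x_*)>0$. Indeed, on $[0,T]$ it solves a fourth order linear equation with real characteristic roots, so it has at most three zeros counted with multiplicity. It vanishes with negative slope at both $0$ and $T$.
- **(K3)** $K'\ge-1/(\alpha T)-\beta K$. This is because $\dot\epsilon+\beta\epsilon\ge0$.

The criterion is the sign of
$$\chi=\lim_{g\to0}K'(T/2),\qquad K'(T/2)=-\Big(\frac{\lambda}{2\sinh(\lambda T/2)}\Big)[1,\alpha,\beta].\tag{2.3}$$

**Remark 1.** In the notation of [1], $K'(T/2)$ is a negative multiple of $G'(1/2)$. So $\chi>0$ says that anti-synchrony of two neurons violates the necessary condition for stability in Theorem 2 of [1]. Since $u/\sinh u$ is strictly concave on $[0,3/2]$, we have $\chi>0$ whenever the limiting parameters satisfy $T\max(1,\alpha,\beta)\le3$. We have $\chi<0$ when the rise rate $\alpha$ is large enough.

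We say that a solution *phase-locks* if there is a $P$ such that $t_n^i-nP$ converges exponentially for every $i$. It *synchronizes* if, in addition, the limits agree modulo $P$.

## 3. Dynamics of the firing times

### 3.1 Settling of the synaptic current

Let $\mathcal A$ be the set of states with $0\le v_i<1$, $z\le M$ and $|s-s_*|\le Mg$. Here $M$ is any sufficiently large constant, fixed from now on.

**Lemma 1.** *Every solution eventually remains in $\mathcal A$. A solution starting in $\mathcal A$ has $z\le C$ and $|s-s_*|\le Cg$ at all times. A forward invariant Borel set that meets $\mathcal A$ in a null set is null.*

*Proof:* Since $s\ge0$, interspike intervals are at least $c$. Hence $z\le C$, $s\le C$ and $v_i\ge-C$ hold eventually, with $C$ independent of the initial state. For initial states in $\mathcal A$ such bounds hold from the start. By (2.1),
$$\frac d{dt}\Big(s+\frac g\alpha z\Big)=-\beta(s-s_*)+\frac g\alpha\Big(\sum_{j,n}m_j\delta(t-t_n^j)-\frac1T\Big).$$
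If $s\ge s_*+g$ on $[t_0,t]$, each neuron fires at most $(t-t_0)/T+1$ times there. If $s\le s_*-g$, each fires at least $(t-t_0)/T-C$ times. In either case
$$|s(t)-s_*|+\beta\int_{t_0}^t|s-s_*|\le|s(t_0)-s_*|+Cg .$$
So $|s-s_*|\le g$ at some time, and $|s-s_*|\le Cg$ from then on. The potentials then increase between spikes at a rate at least $c$. This proves the first two claims.

Let $\mathcal B$ be the invariant set. Let $\mathcal B_k$ consist of those of its states whose solution spends an interval of time in $\mathcal A$ after at most $k$ firing instants. The flow between spikes is affine, so $\mathcal B_0$ is null.

Suppose that $\mathcal B_k$ is null. The flow is transversal to the hyperplane $v_i=0$ except where $s=I_i$. Therefore the states of $\mathcal B_k$ in this hyperplane form a null subset of it. The states that are reset to them, together with those having two neurons at threshold, form a null subset of the hyperplane $v_i=1$. Now $\mathcal B_{k+1}\setminus\mathcal B_0$ lies in the backward orbits of these sets under the affine flow. Smooth maps preserve null sets, so $\mathcal B_{k+1}$ is null. $\Box$

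From now on solutions start in $\mathcal A$, or in the same set with a larger fixed $M$.

### 3.2 The firing time equations

Put $a_i=I_i-s_*$, $a=I-s_*$ and $\gamma=g/(a(a-1))$. Define $h$ by
$$\dot h+h=(s-s_*)/g,\qquad h(0)=0 .$$
By Lemma 1, $h$, $\dot h$ and $\ddot h$ are $O(1)$. On the interval ending at $t_n^i$ we can write
$$v_i=a_i-gh(t)-(a_i-1)e^{\tau_n^i-t}.$$
This defines $\tau_n^i$. Let $x_n^i=\tau_n^i-nT$ and $y_n^i=h(t_n^i)$. The threshold and reset conditions become
$$t_n^i=\tau_n^i+V_i(y_n^i),\qquad x_{n+1}^i=x_n^i+F_i(y_n^i),\qquad x_0^i=\log\frac{a_i-v_i(0)}{a_i-1},\tag{3.1}$$
where
$$V_i(y)=-\log\Big(1-\frac{gy}{a_i-1}\Big),\qquad F_i(y)=\log\frac{a_i-gy}{a_i-1-gy}-T .$$
Here $V_i$ and $V_i'$ are $O(g)$, $F_i(0)=O(\Delta g)$, $F_i'=\gamma+O(g^2)$, and the second derivatives are $O(g^2)$.

In spike response form,
$$h(t)=h_0(t)-\frac1{\alpha\beta T}+\sum_{j,k}m_j\epsilon(t-t_k^j),$$
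where $h_0$ is the response to the initial state. In regime (S) this sum has a long memory, which we collect in a single variable. Put
$$A=\frac1{(1-\beta)(\alpha-\beta)},\qquad B=\frac A{e^{\beta T}-1},\qquad b=A\Big(z(0)+(\alpha-\beta)\frac{s(0)}g\Big).$$
Both $B$ and $b$ equal $1/(\alpha\beta T)+O(1)$. In regime (W) put $A=B=b=0$.

In either regime $h_f=h_0-be^{-\beta t}$ and its derivatives are $O(e^{-ct})$. So is its derivative with respect to $s(0)/g$. Let $\epsilon_p(t)=\epsilon(t)-Ae^{-\beta t}$ for $p\ge1$, which is again $O(e^{-ct})$ with its derivatives for $t\ge-C$. Let $\epsilon_p=\epsilon$ for $p\le0$. Define
$$S_n=e^{-\beta\bar\tau_n}\Big(b+\sum_jm_j\Big[A\sum_{k<n}e^{\beta t_k^j}-Be^{\beta\tau_n^j}\Big]\Big),$$
which is zero in regime (W). For every $n$ we have the exact formula
$$h(t)=S_ne^{-\beta(t-\bar\tau_n)}+h_f(t)+\sum_jm_j\Big[Be^{-\beta(t-\tau_n^j)}-\frac1{\alpha\beta T}+\sum_{k\ge0}\epsilon_{n-k}(t-t_k^j)\Big].\tag{3.2}$$

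We call $\operatorname{osc}x_n$ the *spread*. Suppose it is at most $3T$, and let $|t-\bar\tau_n|\le5T$. By (3.1),
$$t_k^j=\tau_n^j-(n-k)T+O\big(g(1+|n-k|)\big).$$
We compare (3.2) with the identity $K(t)=Be^{-\beta t}-1/(\alpha\beta T)+\sum_{p\in\mathbb Z}\epsilon_p(t+pT)$. Since $h$ is bounded, this gives $S_n=O(1)$ and
$$h(t)=S_n+\sum_jm_jK(t-\tau_n^j)+O(\vartheta_n),\qquad \vartheta_n=g+e^{-cn}.\tag{3.3}$$
The first derivative of the error is also $O(\vartheta_n)$. Its second derivative is $O(\vartheta_n)$ in $L^1$, because $\ddot\epsilon$ has a single jump, and each jump is displaced by $O(g)$. In particular
$$x_{n+1}^i-x_n^i=\gamma\Big[S_n+\sum_jm_jK(x_n^i-x_n^j)+O(\Delta+\vartheta_n)\Big].\tag{3.4}$$

In regime (S), the relation $Be^{\beta T}=A+B$ gives the exact recursion
$$S_{n+1}=e^{-\beta(\bar\tau_{n+1}-\bar\tau_n)}\Big(S_n-\sum_jm_je^{\beta(x_n^j-\bar x_n)}H_j(y_n^j)\Big),\tag{3.5}$$
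where $H_j=(A+B)(e^{\beta F_j}-1)-A(e^{\beta V_j}-1)$. Since $\beta$ is proportional to $g$, we have $H_j=O(g)$ and $H_j'=\gamma/(\alpha T)+O(g^2)$.

### 3.3 Perturbations

Equation (3.4) holds only up to a small error, so it cannot show that a set is null. For that we need to compare solutions.

A *slice* is the set of initial states obtained by varying $v(0)\in[0,1)^N$ with $(z(0),s(0))$ fixed in regime (W), or with $(z(0),S_0)$ fixed in regime (S). In the latter case $s(0)/g$ is a smooth function of $x_0$, and it changes by $O(\|d\|)$ when $x_0$ changes by $d$. So the slices through $\mathcal A$ lie in a set of the same form with a larger $M$. By Fubini's theorem, a measurable set that is null on every slice is null.

We compare a solution with a second one, marked by a tilde, in two cases:

- **(a)** The second solution starts on the same slice. We put $\iota=0$.
- **(b)** The second solution is the first advanced by one cycle: $\tilde t_n^i=t_{n+1}^i-T$, $\tilde x_n=x_{n+1}$, $\tilde S_n=S_{n+1}$. We put $\iota=1$. The spikes with index 0 are absorbed in $\tilde h_f$.

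Write $d_n=\tilde x_n-x_n$, $D_n=\tilde t_n-t_n$ and $\xi_n=\tilde S_n-S_n$. Let $K'_{ij}$ be the mean of $K'$ between $x_n^i-x_n^j$ and $\tilde x_n^i-\tilde x_n^j$.

**Lemma 2.** *Suppose that both spreads never exceed $3T$. Put $R_n=g(\operatorname{osc}d_n+|\xi_n|)+e^{-cn}(|d_n|+\iota)$. Then*
$$d_{n+1}^i-d_n^i=\gamma\Big[\xi_n+\sum_jm_jK'_{ij}(d_n^i-d_n^j)+O(R_n)\Big],\tag{3.6}$$
*and in regime (S)*
$$\xi_{n+1}=\Big(1-\beta T-\frac\gamma{\alpha T}\Big)\xi_n+O(g\operatorname{osc}d_n+gR_n).\tag{3.7}$$
*In case (a) we also have, for all $k$,*
$$\|D_k-d_n\|+\|d_k-d_n\|\le Cg\,e^{c|k-n|}\big(\|d_n\|+|\xi_n|\big).\tag{3.8}$$

*Proof:* Take $c$ so small that $h_f$ and the kernels in (3.2) decay at least like $e^{-2c}$ per cycle. Fix $n$, and put $\omega_k=e^{c|k-n|}$ and $e_k=\tilde y_k-y_k$. Define
$$E^i=\sup_k\frac{|e_k^i|}{\omega_k},\qquad E^0=\sup_k\frac{|\xi_k|}{\omega_k},\qquad o^i=\sum_jm_j|d_n^i-d_n^j| .$$
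The suprema are finite because $y$ and $S$ are bounded. Summing (3.1) between $k$ and $n$ gives
$$|D_k^i-d_n^i|+|d_k^i-d_n^i|\le CgE^i\omega_k.\tag{3.9}$$
In regime (S), (3.5) gives
$$\xi_{k+1}=(1-\beta T)\xi_k-\frac{\gamma}{\alpha T}\bar e_k+O(g^2)\big(|\xi_k|+\|e_k\|+\|d_k-\bar d_k\|\big).\tag{3.10}$$
Hence $E^0\le|\xi_n|+Cg(E^0+\bar E+\bar o)$.

Now subtract the two copies of (3.2) for cycle $k$, evaluated at $\tilde t_k^i$ and $t_k^i$. The terms $h_f$ differ by at most $Ce^{-ck}(|D_k^i|+\|d_0\|+\iota)$. Apart from the factor $S_k$, all other terms depend only on differences of times. Those involving cycle $l$ have derivative $O(e^{-2c|k-l|})$. Using (3.9) and $e^{-ck}\le e^{-cn}\omega_k$, we find
$$E^i\le C\big[E^0+o^i+e^{-cn}(|d_n^i|+\|d_n\|+\iota)+g(E^i+\bar E)\big].$$
Average over $i$ and absorb the terms with a factor $g$. With $q^i=o^i+|\xi_n|+e^{-cn}(|d_n^i|+\iota)$, this gives $E^i\le C(q^i+\bar q)$. Then (3.8) follows from (3.9).

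Repeat the subtraction for $k=n$, and use (3.9) to replace every displacement of neuron $j$ by $d_n^j$. As in (3.3), the coefficients of $m_j(d_n^i-d_n^j)$ add up to $K'_{ij}+O(\vartheta_n)$. So $e_n^i$ equals the bracket in (3.6). Equations (3.1) and (3.10) now give (3.6) and (3.7). $\Box$

In regime (S) the variable $S_n$ moves on the same time scale as the phases. It is nevertheless controlled by them, because (K3) prevents phase perturbations from decaying as fast as $\xi_n$ does.

**Lemma 3.** *In case (a) of Lemma 2,*
$$|\xi_n|\le C\big(\operatorname{osc}d_n+\sqrt g\,|\bar d_n|\big),\qquad |d_{n+1}-d_n|\le Cg|d_n| .\tag{3.11}$$

*Proof:* The second bound follows from the first and (3.6). The first is trivial in regime (W), or if $d_0=0$.

Otherwise put $L_n=\operatorname{osc}d_n+\sqrt g|\bar d_n|$ and $u_n=|\xi_n|/L_n$, so that $u_0=0$. Suppose that $u_k\le C_1$ for $k\le n$. By (K3), $K'_{ij}\ge-1/(\alpha T)-Cg$. We evaluate (3.6) at the indices where $d_n$ is largest and smallest, and also average it. This gives
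$$L_{n+1}\ge\Big(1-\frac\gamma{\alpha T}-\varepsilon_n\Big)L_n,\qquad \varepsilon_n=C(1+C_1)g^{3/2}+C\sqrt g\,e^{-cn}.$$
Together with (3.7) it gives
$$u_{n+1}\le(1-\beta T)u_n+Cg+C(1+C_1)\varepsilon_n .$$
Since $\beta\ge cg$, iteration yields $u_{n+1}\le C+C(1+C_1)^2\sqrt g$. The induction closes with $C_1=2C$ and $g$ small. $\Box$

## 4. Stability of phase-locking

The local analysis rests on positivity of the coefficients, as in Theorem 1 of [1]. We need a nonlinear version that is uniform in $N$. Constants may now depend on a given $c_0>0$.

**Proposition 1.** *Let $\mathcal G$ be a group of neurons of total weight at least $1-\eta\ge\frac12$, and let $\theta_i$, $i\in\mathcal G$, be numbers such that:*

*i) $K'\le-c_0$ within $3\rho$ of every $\theta_i-\theta_j$;*

*ii) the sums $\sum_{j\in\mathcal G}m_jK(\theta_i-\theta_j)$, $i\in\mathcal G$, differ by at most $\eta$.*

*Suppose that $\eta+\Delta+g\le c\rho$, and that $\operatorname{osc}_{\mathcal G}(x_n-\theta)\le\rho$ at some cycle. Then this oscillation stays at most $2\rho$ as long as the spread has not exceeded $3T$.*

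*If $\mathcal G$ is the whole network and the spread never exceeds $3T$, the solution phase-locks. In the limit, two neurons with $\theta_i-\theta_j\in T\mathbb Z$ fire within $C|I_i-I_j|/g$ of each other, the one with the larger drive first.*

*Proof:* By (3.4) and the mean value theorem, one cycle acts on $(x^i-\theta_i)_{i\in\mathcal G}$ by a stochastic matrix, up to a common shift and an error $O(g(\eta+\Delta+\vartheta_n))$. Every entry in column $j$ is at least $c_0\gamma m_j$. Such a matrix contracts the oscillation by a factor $1-c_0\gamma/2$. By induction the oscillation is at most $\rho+C(\eta+\Delta+g)\le2\rho$.

For the whole network we apply Lemma 2 in case (b), where $|d_n|\le Cg$. The same contraction gives
$$\operatorname{osc}d_{n+1}\le(1-cg)\operatorname{osc}d_n+Cg^2|\xi_n|+Ce^{-cn},$$
and (3.7) gives
$$|\xi_{n+1}|\le(1-cg)|\xi_n|+Cg\operatorname{osc}d_n+Ce^{-cn}.$$
So $\operatorname{osc}d_n+\sqrt g|\xi_n|$ decays exponentially. By (3.6), all the $d_n^i=F_i(y_n^i)$ converge exponentially to one number $P-T$. By (3.1) the solution phase-locks.

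The formula for $F_i$ shows that $a_i-gy_n^i\to1/(1-e^{-P})$. Hence $g[h(t^i)-h(t^j)]\to I_i-I_j$ for late spikes $t^i,t^j$ of the two neurons. If $\theta_i-\theta_j\in T\mathbb Z$, we can take these spikes within $2\rho+O(g)$ of each other. Then $\dot h\le-c_0/2$ between them, by i) and (3.3). The last claim follows. $\Box$

## 5. Homogeneous neurons

Throughout this section $I_i=I$, and we drop the index on $F_i$ and $V_i$.

**Theorem 1.** *In either regime (W) or (S), with $\chi\ne0$, there are $g_0,\eta_0>0$ such that the following holds for every $g<g_0$, every $N$ and all weights.*

*(a) If $\chi>0$, almost every initial state synchronizes.*

*(b) Suppose that $\chi<0$ and that the neurons can be divided into two groups whose total weights differ by at most $\eta_0$. Then a nonempty open set of initial states phase-locks with the two groups firing as distinct synchronous clusters. For equal weights this applies to every even $N$ and every $N\ge1/\eta_0$.*

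*Proof:* (b) By (K1), $K'$ is negative near both $0$ and $T/2$. Apply Proposition 1 with $\theta_i=T/4$ on one group and $\theta_i=3T/4$ on the other, to the states in $\mathcal A$ with $|x_0-\theta|<\rho/2$.

(a) Choose $\rho$ and $c_0$ with $K'\le-c_0$ on $[-3\rho,3\rho]$. We show in Sec. 5.2 that the spread is always at most $T+O(g)$. By Proposition 2 below, for almost every state in $\mathcal A$ there is a cycle in which the $x_n^i$ lie, modulo $T$, in an arc of length $\rho$. By Proposition 1, with $\theta_i\in T\mathbb Z$, such a solution synchronizes. Lemma 1 extends the conclusion to the whole state space. $\Box$

**Proposition 2.** *Let $\chi>0$ and $\rho>0$, and allow the constants to depend on $\rho$. On any slice through $\mathcal A$, consider the initial voltages for which none of $x_0,\dots,x_{n-1}$ lies, modulo $T$, in an arc of length $\rho$. They form a set of measure at most*
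$$\big(C(1+gn)\big)^Ne^{-cgn}.$$

The proof uses the following inequality for the kernel.

### 5.1 From two neurons to $N$

For $\nu<\pi^2/T^2$ let $\sigma$ solve
$$\sigma''+\nu\sigma=0,\qquad\sigma(0)=0,\qquad\sigma'(0)=1 .$$
It is positive on $(0,T]$. Put $\psi=\sigma'/\sigma$, $\hat\sigma(x)=\sigma(T-x)$ and $r=\log(\sigma/\hat\sigma)$. The function $r$ increases from $-\infty$ to $\infty$ on $(0,T)$ and vanishes at $T/2$.

**Lemma 4.** *If $\chi>0$, there is a $\nu\in[-\frac14,\pi^2/T^2-c]$ such that every partition $0=\phi_0<\dots<\phi_N=T$ with $N\ge2$ satisfies*
$$\Lambda\equiv\sum_{i=1}^{N-1}K'(\phi_i)-\sum_{i=0}^{N-1}\psi(\phi_{i+1}-\phi_i)\big[K(\phi_{i+1})-K(\phi_i)\big]\ \ge\ K'(T/2)\max_{0<i<N}e^{-|r(\phi_i)|}.\tag{5.1}$$

Equality holds for two anti-synchronous neurons.

*Proof:* *Choice of $\nu$.* Let $q=K'''+4\nu K'$ on $(0,T)$. We use $\sigma'^2+\nu\sigma^2=1$ and $\kappa(0)=\kappa(T)=0$ to obtain
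$$Q_L(x)\equiv\int_0^x\sigma^2q=\sigma^2\kappa''-2\sigma\sigma'\kappa'+2\kappa,$$
$$Q_R(x)\equiv\int_x^T\hat\sigma^2q=-\big(\hat\sigma^2\kappa''-2\hat\sigma\hat\sigma'\kappa'+2\kappa\big).$$
Therefore
$$Q_L(T/2)+Q_R(T/2)=-4\sigma(T/2)\,\sigma'(T/2)\,K'(T/2)<0.\tag{5.2}$$
We claim that for some $\nu$,
$$Q_L\le0\ \text{ on }(0,T/2],\qquad Q_R\le0\ \text{ on }[T/2,T).\tag{5.3}$$

Let $\lambda_1\le\lambda_2\le\lambda_3$ be the rates $1,\alpha,\beta$ in order, and let $\nu$ range over $[-\lambda_1^2/4,\pi^2/T^2)$. For distinct rates, (2.2) shows that the coefficient of $e^{-\lambda_ix}$ in $q$ is
$$-\frac{\lambda_i(\lambda_i^2+4\nu)}{(1-e^{-\lambda_iT})\prod_{j\ne i}(\lambda_j-\lambda_i)} .$$
This is nonpositive for $i=1,3$. So $e^{\lambda_2x}q$ is concave, and at $\nu=-\lambda_1^2/4$ it is nondecreasing. Both statements extend to repeated rates by continuity. In particular $\{q>0\}$ is an interval.

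Let $\mathcal L$ and $\mathcal R$ be the sets of $\nu$ for which the first and the second condition in (5.3) fail. They are relatively open.

They are also disjoint. Suppose $Q_L(x_1)>0$ and $Q_R(x_2)>0$ with $x_1\le T/2\le x_2$. Then $q$ is positive somewhere before $x_1$ and somewhere after $x_2$, hence on $[x_1,x_2]$. Both terms on the left of (5.2) are then positive, which is a contradiction.

The left endpoint $-\lambda_1^2/4$ is not in $\mathcal L$. Otherwise monotonicity would make $q$ positive on $[T/2,T)$, and the endpoint would be in $\mathcal R$ as well. As $\nu\to\pi^2/T^2$,
$$Q_L(T/2)\to\frac{T^2}{\pi^2}K''(T/2)+2\kappa(T/2),\tag{5.4}$$
which is at least $c$ by the Appendix. So $\mathcal L$ contains $[\pi^2/T^2-c,\pi^2/T^2)$. The number $\nu=\inf\mathcal L$ belongs to neither $\mathcal L$ nor $\mathcal R$, and so it satisfies (5.3).

*Change of coordinate.* Put $p=\sigma\hat\sigma\,\big(\kappa/(\sigma\hat\sigma)\big)'$. Differentiation in $x$ gives
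$$(e^{-r}p)'=\hat\sigma\, Q_L/\sigma^3,\qquad (e^{r}p)'=-\sigma\, Q_R/\hat\sigma^3 .$$
Regard $p$ as a function of $r$. Then (5.3) says that
$$e^{|r|}p(r)\ \text{ is nondecreasing as $r$ moves away from }0,\qquad p(0)=K'(T/2).\tag{5.5}$$

Let $r_i=r(\phi_i)$. The identity $\sigma(T)\sigma(y-x)=\sigma(y)\hat\sigma(x)-\sigma(x)\hat\sigma(y)$ gives
$$\prod_{i=0}^{N-1}\sigma(\phi_{i+1}-\phi_i)=\sigma(T)^{2-N}\prod_{i=1}^{N-1}\sigma(\phi_i)\hat\sigma(\phi_i)\prod_{i=1}^{N-2}\big(1-e^{r_i-r_{i+1}}\big).$$
Take the logarithmic derivative along the flow $\dot\phi_i=\kappa(\phi_i)$. In this flow $\dot r=\sigma(T)\kappa/(\sigma\hat\sigma)$, and the derivative of this velocity with respect to $r$ is $p$. We obtain
$$\Lambda=\sum_{i=1}^{N-1}p(r_i)-\sum_{i=1}^{N-2}\frac1{e^{r_{i+1}-r_i}-1}\int_{r_i}^{r_{i+1}}p\,dr.\tag{5.6}$$

*Cancellation.* By (5.5), a term of the second sum with $r_{i+1}\le0$ is at most $p(r_i)$. A term with $r_i\ge0$ is at most $p(r_{i+1})$. If no interval contains $0$ in its interior, what remains is $p(r_i)\ge p(0)e^{-|r_i|}$ for the $r_i$ nearest to $0$. This is (5.1).

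Otherwise let $(-l_1,l_2)$ be the interval containing $0$, and let $p_1,p_2$ be the values of $p$ at its ends. By (5.5) the integral over it is at most $p_1(e^{l_1}-1)+p_2(e^{l_2}-1)$. Hence
$$\Lambda\ge\frac{p_1e^{l_1}(e^{l_2}-1)+p_2e^{l_2}(e^{l_1}-1)}{e^{l_1+l_2}-1}\ge p(0)\,\frac{e^{l_1}+e^{l_2}-2}{e^{l_1+l_2}-1}\ge p(0)\,e^{-\min(l_1,l_2)} .$$
The last step is equivalent to $(e^{\min(l_1,l_2)}-1)^2\ge0$. $\Box$

### 5.2 Expansion of volume

*Proof of Proposition 2:* We may assume $N\ge2$. The change of variable $\tau=t-V(h(t))$ is increasing. Put $\Phi(\tau)=F(h(t))$. By (3.1), every neuron follows the same increasing map,
$$\tau_{n+1}^i=f(\tau_n^i),\qquad f(\tau)=\tau+T+\Phi(\tau),\qquad f(0)=T .$$

Fix one of the $N!$ orderings, say $0<\tau_0^1<\dots<\tau_0^N<T$. Put $\tau_n^{N+1}=\tau_{n+1}^1$. Then the gaps $\ell_n^i=\tau_n^{i+1}-\tau_n^i$, $1\le i\le N$, are positive for all $n$. They add up to $P_n=T+O(g)$. This gives the bound on the spread used above. Each gap changes by a factor $1+O(g)$ per cycle.

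The spikes are distinct and transversal, so $x_n$ and $S_n$ are smooth functions of $x_0$. By Lemma 3, the map $x_0\mapsto x_n$ is a diffeomorphism onto its image. We may therefore regard the whole solution as a function of $x_n$. The weight is
$$W_n=\prod_{i=1}^N\frac1{\sigma(\ell_n^i)},$$
with $\nu$ from Lemma 4. On the range of the gaps, $\log(\sigma(\ell)/\ell)$ and its first two derivatives are $O(1)$.

*The Jacobian.* Let $\partial_j=\partial/\partial x_n^j$. Differentiating (3.1) gives
$$\partial_jx_{n+1}^i=f'(\tau_n^i)\,\delta_{ij}+\big(\gamma+O(g^2)\big)(\partial_jh)(t_n^i).$$
Put $\hat m_j=m_j+|\partial_jS_n|$. Differentiate (3.2) at fixed $t$, and use (3.8) with $d_n$ along the $j$th coordinate axis. This gives
$$(\partial_jh)(t_n^i)=\partial_jS_n-m_jK'(x_n^i-x_n^j)+O(\vartheta_n\hat m_j).$$
By (3.11), $\sum\hat m_j\le C$ and $|\sum_j\partial_jS_n|\le C\sqrt g$.

After factoring out $\operatorname{diag}(f')$, we are left with the identity plus a matrix whose entries in column $j$ are $O(g\hat m_j)$. The trace of its $k$th power is at most $(Cg)^k$ in absolute value. Therefore
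$$\log\det\frac{\partial x_{n+1}}{\partial x_n}=\sum_i\log f'(\tau_n^i)-\gamma K'(0)+O(g^{3/2}+ge^{-cn}).\tag{5.7}$$

*The weight.* The sum in (5.7) can be of order $Ng$. The weight cancels all of it except a part of order $g$. For a function $w$ on $[\tau_n^1,\tau_{n+1}^1]$ define
$$\mathcal T[w]=\sum_{i=1}^N\Big(w'(\tau_n^i)-\psi(\ell_n^i)\big[w(\tau_n^{i+1})-w(\tau_n^i)\big]\Big).$$
Since $\psi(\ell)=1/\ell+O(1)$,
$$|\mathcal T[w]|\le\int|w''|+C\int|w'| .\tag{5.8}$$
The ratio $\ell_{n+1}^i/\ell_n^i$ is the mean of $f'$ over the $i$th gap, and $\Phi',\Phi''=O(g)$. We expand the logarithms. The error from the $i$th gap is $O(g^2\ell_n^i)$, so
$$\sum_i\log f'(\tau_n^i)+\log\frac{W_{n+1}}{W_n}=\mathcal T[\Phi]+O(g^2).\tag{5.9}$$

Let $w(\tau)=\sum_jm_jK\big((\tau-\tau_n^j)T/P_n\big)$. By the derivative estimates accompanying (3.3), the first two derivatives of $\Phi-\gamma w$ are $O(g\vartheta_n)$ in $L^1$. By (5.8), $\mathcal T[\Phi]=\gamma\mathcal T[w]+O(g\vartheta_n)$.

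Let $\Lambda_j$ be the quantity in (5.1) for the points $(\tau_n^i-\tau_n^j)T/P_n$ modulo $T$. The poles of $(P_n/T)\psi(\ell)$ and $\psi(\ell T/P_n)$ cancel, so these two functions differ by $O(g)$. Since $K$ has bounded variation over a period,
$$\frac{P_n}T\,\mathcal T[w]=\sum_jm_j\big(\Lambda_j+K'(0)\big)+O(g).$$
Also $\mathcal T[w]=O(1)$ by (5.8). Combining this with (5.7) and (5.9), we find
$$\log\Big(\frac{W_{n+1}}{W_n}\det\frac{\partial x_{n+1}}{\partial x_n}\Big)=\gamma\sum_jm_j\Lambda_j+O(g^{3/2}+ge^{-cn}).\tag{5.10}$$

Suppose that $x_n$ does not lie in an arc of length $\rho$. Then every neuron has another at circular distance at least $\rho/2$. By Lemma 4, $\Lambda_j\ge c$ for every $j$.

*Counting volume.* Let $\Omega$ be the set of $x_0$ with the given ordering that satisfy the condition of the proposition and have all gaps at least $e^{-gn}$. Let $\Omega_n$ be its image under $x_0\mapsto x_n$. Summing (5.10) and changing variables gives
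$$\int_\Omega W_0\,dx_0\le Ce^{-cgn}\int_{\Omega_n}W_n\,dx_n.\tag{5.11}$$

On $\Omega_n$ all gaps lie in $[e^{-Cgn},2T]$, and $|x_n^N|\le C(1+gn)$. Divide $\Omega_n$ according to the index $i$ of a largest gap, which is at least $T/(2N)$. We use $x_n^N$ and the other $N-1$ gaps as coordinates.

For $i=N$ this change of variables is linear and unimodular. For $i<N$ it is such a map composed with the map that adds $P_n$ to $x_n^1,\dots,x_n^i$. By (3.11), $P_n=T+x_{n+1}^1-x_n^1$ is a $Cg$-Lipschitz function of $x_n$ in the maximum norm. So the latter map is injective. Its derivative is a rank one perturbation of the identity, with determinant $1+O(g)$.

Each of the $N-1$ gaps now contributes $C\int d\ell/\ell\le C(1+gn)$. Thus
$$\int_{\Omega_n}W_n\,dx_n\le\big(C(1+gn)\big)^N .$$

By the inequality of arithmetic and geometric means, $W_0\ge(N/C)^N$. This compensates for the sum of (5.11) over the $N!$ orderings. The initial conditions with some gap below $e^{-gn}$ have measure at most $C^Ne^{-gn}$; here we use $\ell_0^N\ge\tau_0^1/2$. Passing from $x_0$ to $v(0)$ costs another factor $C^N$. $\Box$

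## 6. Heterogeneous neurons

With unequal drives the neurons can overtake one another, and the weight of Sec. 5 is no longer available. We use the homogeneous result to bring most of the network together, and then show that the remaining neurons join it.

The *voltage distribution* of a state in $\mathcal A$ is the probability measure $\sum m_i\delta_{v_i}$ on $[0,1]$. We give the probability measures on $[0,1]$ the weak topology.

**Theorem 2.** *Let $\chi>0$, in either regime. There is an open dense set $\mathcal U$ of probability measures on $[0,1]$ with the following properties.*

*(a) For every $N$ and all weights, $\sum m_i\delta_{v_i}\in\mathcal U$ for almost every $v$.*

*(b) Every $\mu\in\mathcal U$ has a neighborhood $\mathcal V$ and a number $\Delta>0$ such that the following holds for every $N$ and all weights. If $g<\Delta$ and $|I_i-I|\le\Delta g$, then almost every state in $\mathcal A$ with voltage distribution in $\mathcal V$ phase-locks. In the limit the neurons fire in one volley per cycle, in order of decreasing drive, and the volley lasts at most $C\max|I_i-I_j|/g$.*

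*Proof:* We choose small constants $\rho\gg\rho_1\gg\eta$ in this order, and choose $\Delta$ last.

*Definition of $\mathcal U$.* Use the limiting values of $a$, $T$ and $K$ as $g\to0$. For a probability measure $\mu$, solve
$$\partial_tX_t(v)=\int K\big(X_t(v)-X_t(v')\big)\,d\mu(v'),\qquad X_0(v)=\log\frac{a-v}{a-1}.$$
Since $K$ is Lipschitz, Gronwall's inequality shows that $X_t$ is continuous in $v$ and depends continuously on $\mu$, uniformly in $v$ on bounded time intervals. All points follow one $T$-periodic vector field, so $\operatorname{osc}X_t\le T$.

By (3.4), $x_n^i-\gamma\sum_{k<n}S_k$ is an Euler scheme for this equation, with $\mu$ the voltage distribution of the network. For bounded $\gamma n$ it therefore equals $X_{\gamma n}(v_i(0))+O(g+\Delta)$, uniformly in $N$. The same estimate keeps the spread below $T+\rho$ during this time.

Let $\mathcal U$ consist of those $\mu$ for which, at some $t>0$, $X_t$ sends mass greater than $1-\eta$ into an open arc of length $\rho_1/2$ modulo $T$. This set is open.

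Fix $N$ and the weights. Apply Proposition 2 to arcs of length $\rho_1/4$, with $n=\lfloor t/\gamma\rfloor$, and let $g\to0$. By the Euler approximation and Fatou's lemma, the $v$ with $\sum m_i\delta_{v_i}\notin\mathcal U$ have measure at most $(C(1+t))^Ne^{-ct}$ for every $t$. This proves (a). Since finitely supported measures are dense, so is $\mathcal U$.

*The main group.* Let $\mu\in\mathcal U$, with its time $t$. Take $\mathcal V$ and $\Delta$ small. At cycle $n_1=\lceil t/\gamma\rceil$, a group $\mathcal G$ of weight at least $1-\eta$ then lies in an arc of length $\rho_1$. By Proposition 1 it remains in an arc of length $2\rho_1$ as long as the spread is at most $3T$.

Fix $i_0\in\mathcal G$. For any neuron put $\zeta_n^i=x_n^i-x_n^{i_0}$. By (3.4),
$$\zeta_{n+1}^i-\zeta_n^i=\gamma\big[\kappa(\zeta_n^i)+O(\rho_1)\big],\qquad n\ge n_1 .$$
By (K2), the error is dominated by $\kappa$ at distance more than $\rho/2$ from the zeros of $\kappa$. So the $\rho$-neighborhood of each point of $T\mathbb Z$ is forward invariant, and so is $[-T-\rho,T+\rho]$. By induction the spread never exceeds $3T$.

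Moreover, each $\zeta^i$ either enters one of these neighborhoods, or stays forever within $\rho$ of one point of $x_*+T\mathbb Z$. Let $\mathcal Z$ be the set of neurons of the second kind. Its weight is at most $\eta$. If $\mathcal Z$ is empty, Proposition 1 applied to the whole network gives the conclusion of (b).

*The remaining neurons.* It remains to show that $\mathcal Z\neq\emptyset$ only on a null set. Fix a slice, the index $i_0$, a nonempty set $\mathcal Z$, the zero of $\kappa$ near which each $\zeta^i$ stays, and a cycle $n_2$ from which all of them are within $\rho$ of these zeros. We may assume $e^{-cn_2}\le g$. On a given slice there are countably many such choices.

Compare two solutions with the same choices. Put
$$U_n=\max_{i\in\mathcal Z}|d_n^i-\bar d_n|,\qquad U_n'=\max\Big(\sqrt g\,|\bar d_n|,\ \max_{i\notin\mathcal Z}|d_n^i-\bar d_n|\Big).$$
For $n\ge n_2$ the sum in (3.6) equals $k_i(d_n^i-\bar d_n)+O(\rho+\eta)\operatorname{osc}d_n$. Here $k_i=K'(x_*)>0$ on $\mathcal Z$, and $k_i=K'(0)<0$ elsewhere. The weighted mean of these sums is $O(\rho+\eta)\operatorname{osc}d_n$. With Lemma 3 we obtain
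$$U_{n+1}\ge\big(1+\gamma K'(x_*)\big)U_n-\gamma\varepsilon\max(U_n,U_n'),$$
$$U'_{n+1}\le U'_n+\gamma\varepsilon\max(U_n,U_n'),$$
where $\varepsilon=C(\rho+\eta+\sqrt g)<K'(x_*)/3$.

If $U_{n_2}>U'_{n_2}$, this inequality persists and $U_n$ grows exponentially. That is impossible, since $U_n\le\operatorname{osc}d_n\le6T$.

But $U_{n_2}>U'_{n_2}$ does hold if $d_{n_2}$ is a nonzero vector along the coordinate axis of some $i\in\mathcal Z$, because $m_i\le\eta<1/2$. So the set of values of $x_{n_2}$ meets every line parallel to that axis at most once, and it is null. By Lemma 3 the map $x_0\mapsto x_{n_2}$ is bi-Lipschitz on these solutions. Their initial conditions therefore form a null set. $\Box$

**Remark 2.** The order $g$ of the tolerated heterogeneity cannot be improved. In any of the locked states considered here $I_i-I_j=g(y^i-y^j)$, and $h$ is bounded.

## 7. Discussion and Conclusions

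For weak or slowly decaying inhibition, a local calculation for two neurons decides whether homogeneous networks of all sizes synchronize almost globally. Once anti-synchrony of a pair is unstable, no clustered, splay-phase, quasiperiodic or chaotic solution attracts a set of positive measure. The reason is Lemma 4, which bounds the expansion at every configuration of $N$ neurons from below in terms of the expansion at anti-synchrony. For this model, this supplies the combined global and local analysis proposed in [1]. No absorption rule is used, and the neurons continue to interact as they approach each other.

With slow decay the synaptic strength is arbitrary, and it enters the criterion (2.3) only through the period. Strong inhibition lengthens the period and eventually makes $\chi$ negative. Increasing the inhibition can thus destroy global synchrony while leaving synchrony locally stable.

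Several cases are not covered. We have not treated $\chi=0$, synapses that are both strong and fast, saturating synapses, or networks without self-inhibition. The shared current is what makes all homogeneous neurons follow one firing map. For $\chi<0$ we have exhibited a competing attractor but have not classified the others. Finally, the tolerance in Theorem 2 depends on the initial distribution, and we do not know whether a single tolerance serves for almost all initial states.

## Appendix: Positivity of (5.4)

Put $u=\lambda T/2$. By (2.2), the right side of (5.4) is the second divided difference, in $\lambda$, of $\Gamma(u)/\pi^2$, where
$$\Gamma(u)=\frac{2u^2+\pi^2(1-\cosh u)}{\sinh u}.$$
This function is smooth at $u=0$. Differentiation gives
$$\Gamma''(u)\sinh^3u=4\sinh^2u-4u\sinh2u+u^2(\cosh2u+3)+\pi^2(\cosh u-1)^2 .$$
The right side has no constant or quadratic term. For $n\ge2$ the coefficient of $u^{2n}/(2n)!$ is
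$$4^n\Big(n^2-\frac{9n}2+2+\frac{\pi^2}2\Big)-2\pi^2\ \ge\ 6\pi^2-48\ >\ 0 .$$
So $\Gamma''>0$ for $u>0$. The divided difference is therefore positive for all $\alpha>0$ and $\beta\ge0$. By continuity it stays bounded away from zero as $g\to0$.
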